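# The Algebraic Degree of the Semi-definite Bound for Rational Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jibetean's semi-definite relaxation bounds the infimum of a rational function $p/q$, with $q\ge0$, by the largest $\alpha$ for which $p-\alpha q$ is a sum of squares. Let $p,q$ have rational coefficients, $n$ variables and degree at most $2d$. A finite infimum is then an algebraic number of degree at most $(n+1)(2d-1)^n$. We show that, for each fixed $n\ge3$ and large $d$, the worst-case algebraic degree of the semi-definite bound is $d^{\Theta(d^n)}$. This holds for every prescribed non-zero, non-negative denominator. The largest degree of a component of the algebraic boundary of the cone of sums of squares is also $d^{\Theta(d^n)}$. For $n=2$ we prove the lower bound $2^{\Omega(d^2)}$, which leaves a logarithmic gap in the exponent.

*2020 Mathematics Subject Classification:* 90C22, 90C23, 14P10.

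*Keywords and Phrases:* rational functions, sums of squares, semi-definite programming, algebraic degree, algebraic boundary.

## 1 Introduction

The algebraic degree of an optimal value measures how difficult it is to compute that value exactly. A relaxation replaces an optimization problem by one that is easier to solve numerically, and it is natural to ask what this does to the algebraic degree.

For the minimization of a rational function, Jibetean [10] proposed a relaxation based on sums of squares; see also [11], [13]. Its value $\alpha_{SDP}$ is a lower bound for the infimum $\alpha_{RAT}$, and the two agree in Hilbert's cases. Both numbers mark a point where the line $p-\alpha q$ leaves a convex cone. For $\alpha_{RAT}$ this is the cone of non-negative polynomials, whose boundary lies in the discriminant [12]. For $\alpha_{SDP}$ it is the cone of sums of squares, whose boundary is much less understood.

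Two lines of earlier work bear on the second cone. One computes the algebraic degree of a semi-definite program (SDP) with generic data [14], which can be exponential in the square of the matrix order [7]. This gives no lower bound here, because the constraint matrices of the relaxation are fixed and very special.

The other studies the cone itself. In the two smallest cases outside Hilbert's list, its boundary has one component besides the discriminant, of degree $83200$ and $38475$ respectively [3]. For two variables, the components are related to varieties of Gorenstein ideals in [4]. Degrees of varieties of sums of few squares are studied in [8]. We know of no published determination of how the boundary degree grows with $d$.

We determine this growth, up to a constant in the exponent, for every fixed $n\ge3$. The order of the Gram matrix and the number $m$ of constraints are both proportional to $d^n$, and the answer is $m^{\Theta(m)}$. Thus the degree of the bound grows faster than any exponential in $m$, while the degree of the infimum grows at most linearly in $m$.

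The proof degenerates the cone until only neighbouring monomials interact. Degenerations by convex weights are standard [9], and the link between sums of squares on degenerate varieties and matrix completion appears in [5]. In the limit we build an SDP whose solution recovers the interior of a three-dimensional network from measurements at its boundary. Its degree is at least a minor of the incidence matrix of the shortest paths in the network, and we make this minor large.

Section 2 states the main theorem and proves its upper bound. Section 3 derives the consequences for rational functions. The degeneration is the subject of Section 4. The example giving the lower bound for $n\ge3$ is constructed in Section 5, and Section 6 concludes.

## 2 Preliminary results

Identify the real polynomials of degree at most $2d$ in $n$ variables with $\mathbf R^m$, where $m=\binom{n+2d}{n}$. The sums of squares form a closed, convex, semi-algebraic cone $\Sigma$ with non-empty interior.

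The Zariski closure of $\partial\Sigma$ is a hypersurface [16], called the *algebraic boundary*. Let $\Phi_1,\Phi_2,\dots$ be the finitely many irreducible real polynomials defining its components, and put
$$\Delta(n,d)=\max_i\deg\Phi_i .$$
The set $\partial\Sigma$ is a topological manifold of dimension $m-1$. Hence for each $i$ it has a point where $\nabla\Phi_i\ne0$ and near which $\Sigma$ is one side of $\{\Phi_i=0\}$.

**Theorem 2.1** *For each $n\ge2$ there are constants $c,C>0$ such that, for all sufficiently large $d$,*
$$d^{\,c\,d^n}\le\Delta(n,d)\le d^{\,C d^n}\quad\text{if } n\ge3,\qquad\qquad 2^{\,c\,d^2}\le\Delta(2,d)\le d^{\,C d^2}.$$

**Proof of the upper bounds**

By duality, $f\in\Sigma$ if and only if $\ell(f)\ge0$ for every linear functional $\ell$ whose moment matrix $(\ell(x^{\beta+\beta'}))_{|\beta|,|\beta'|\le d}$ is positive semi-definite. Using the coefficients of the characteristic polynomial, this is a formula with one block of $m$ quantified variables and integer polynomials of degree at most $m$.

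Eliminating one block of $k$ variables from a formula of degree $D\ge2$ yields polynomials of degree $D^{O(k)}$, independently of the number of free variables ([2], Theorem 14.16). So $\Sigma$ is described by the signs of finitely many non-zero integer polynomials of degree $m^{O(m)}=d^{O(d^n)}$. Their product vanishes on $\partial\Sigma$, and therefore each $\Phi_i$ divides one of them. □

The lower bounds are proved in Sections 4 and 5. The next lemma restricts boundary equations to a line, even when the line lies inside their zero set.

**Lemma 2.2** *Let $\mathbf F$ be $\mathbf Q$ or $\mathbf R$. Let $\mathcal C\subset\mathbf R^m$ be a closed convex cone with non-empty interior, whose boundary is covered by the zero sets of finitely many non-zero polynomials over $\mathbf F$ of degree at most $\delta$. Let $f(\theta)$ be a polynomial map over $\mathbf F$ and let $g\in\mathbf F^m$. Suppose that $\alpha^*(\theta)$ is analytic on a connected open set and is there an endpoint of the interval $\{\alpha: f(\theta)+\alpha g\in\mathcal C\}$. Then $\alpha^*$ is algebraic of degree at most $\delta$ over $\mathbf F(\theta)$. The case of no parameters $\theta$ is included.*

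**Proof**

Call the polynomials $\Theta_i$. Choose a rational interior point $h$ of $\mathcal C$ at which none of their leading forms vanishes. Then $\Theta_i(f(\theta)+\alpha g+\varepsilon h)$ is a non-zero polynomial. Let $\Psi_i(\theta,\alpha)\neq0$ be the coefficient of its lowest power of $\varepsilon$. It has degree at most $\delta$ in $\alpha$.

Fix $\theta$, and take $\alpha'$ outside the interval and close to $\alpha^*$. For small $\varepsilon>0$, the point $f+\alpha^*g+\varepsilon h$ lies in $\mathcal C$ and $f+\alpha'g+\varepsilon h$ does not. So there are boundary points $f+\alpha_jg+\varepsilon_jh$ with $\alpha_j\to\alpha^*$ and $\varepsilon_j\downarrow0$. One $\Theta_i$ vanishes on a subsequence. Dividing by the lowest power of $\varepsilon_j$ and passing to the limit gives $\Psi_i(\theta,\alpha^*)=0$.

The product of the analytic functions $\Psi_i(\theta,\alpha^*(\theta))$ therefore vanishes identically, and so does one factor. □

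## 3 Application to rational optimization problems

Let $p,q$ have rational coefficients and degree at most $2d$, with $q\ge0$ and $q\ne0$. As in [10], the infimum of $p/q$ and its relaxation are
$$\alpha_{RAT}=\sup\{\alpha: p-\alpha q\ge0\text{ on }\mathbf R^n\},\qquad \alpha_{SDP}=\sup\{\alpha: p-\alpha q\in\Sigma\}.$$

**Proposition 3.1** *If $\alpha_{RAT}$ is finite, its degree over $\mathbf Q$ is at most $(n+1)(2d-1)^n$. If $\alpha_{SDP}$ is finite, its degree over $\mathbf Q$ is at most $d^{O(d^n)}$, for fixed $n$ and $d\ge2$.*

**Proof**

The homogenization of a polynomial on the boundary of the non-negative cone has a singular zero. Hence that boundary lies in the discriminant, an integer polynomial of degree $(n+1)(2d-1)^n$ ([9], [12]). Apply Lemma 2.2. For $\Sigma$, use instead the integer polynomials from the proof of the upper bounds in Theorem 2.1. □

**Theorem 3.2** *For every $q$ as above there is a non-empty open set $U\subset\mathbf R^m$ with the following property. The polynomials $p\in U\cap\mathbf Q^m$ that are relatively prime to $q$, and for which $\alpha_{SDP}$ is finite of degree at least $\Delta(n,d)/m$ over $\mathbf Q$, are dense in $U$.*

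**Proof**

Let $\Phi$ define a component of degree $\Delta(n,d)$. Regard polynomials as forms in $n+1$ variables. The connected group $GL^+_{n+1}(\mathbf R)$ preserves $\Sigma$, so it preserves $\Phi$ up to scalars.

Let $\delta$ be the degree in $\alpha$ of $\Phi(p-\alpha q)$, with $p$ indeterminate. This number is the same for all forms in the orbit of $q$. The representation on forms of degree $2d$ is irreducible, so the orbit contains a basis of $\mathbf R^m$. In that basis, $\Phi$ has degree $\delta$ in each coordinate. Hence $\delta\ge\Delta(n,d)/m$.

Choose the sign of $\Phi$ and a point $f\in\partial\Sigma$ so that $\Sigma=\{\Phi\ge0\}$ near $f$ and $\ell=\nabla\Phi(f)\ne0$. We may assume $\ell(q)>0$. Indeed, $\ell\ge0$ on $\Sigma$ and the powers of linear forms span $\mathbf R^m$, so $\ell(\lambda^{2d})>0$ for some linear form $\lambda$. If $q(v)=1$, the substitution $x\mapsto\lambda(x)v$ turns $q$ into $\lambda^{2d}$. A nearby $\gamma\in GL^+_{n+1}(\mathbf R)$ has $\ell(q\circ\gamma)>0$, and we replace $f$ by $f\circ\gamma^{-1}$.

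By convexity and the implicit function theorem, $\alpha_{SDP}$ is an analytic function of $p$ near $f$, and $\Phi(p-\alpha_{SDP}\,q)=0$. The polynomial $\Phi(p-\alpha q)$ is irreducible in $\mathbf R[p,\alpha]$, since a linear change of variables turns it into $\Phi(p)$. Thus this function has degree $\delta$ over $\mathbf R(p)$. It is algebraic over $\mathbf Q(p)$ by Lemma 2.2, of degree at least $\delta$.

Let $U$ be a ball in this neighbourhood that avoids the finitely many proper subspaces of polynomials divisible by a non-constant factor of $q$. By Hilbert's irreducibility theorem ([15], Chapter 3), an irreducible polynomial in $\mathbf Q(p)[\alpha]$ stays irreducible, with the same degree, at a set of rational points that is dense in $\mathbf R^m$. Apply this to the minimal polynomial of $\alpha_{SDP}$. □

Together with Theorem 2.1, the last two results give the following.

**Corollary 3.3** *Fix $n\ge3$. For large $d$ and every $q$ as above, the largest degree over $\mathbf Q$ of a finite value $\alpha_{SDP}$, taken over the numerators $p\in\mathbf Q^m$ relatively prime to $q$, is $d^{\Theta(d^n)}$. For $n=2$ it lies between $2^{\Omega(d^2)}$ and $d^{O(d^2)}$. The constants depend only on $n$.*

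The choices $q=1$ and $q=(1+\|x\|^2)^d$ cover unconstrained polynomial minimization and the minimization of forms on a sphere.

## 4 A limit of the semi-definite programming relaxation

Let $B=\{\beta\in\mathbf N^n:|\beta|\le d\}$. Call $\beta,\beta'$ *neighbours* if $\|\beta-\beta'\|_\infty\le1$, equality of the points being allowed. Define $\Sigma_0$ as the set of $f\in\mathbf R^m$ for which there are vectors $g_\beta$, $\beta\in B$, in a real Hilbert space with
$$f_\mu=\sum_{\substack{\beta+\beta'=\mu\\ \beta,\beta'\text{ neighbours}}}\langle g_\beta,g_{\beta'}\rangle,\qquad|\mu|\le2d. \tag{1}$$
The sum is over ordered pairs. Thus $f$ prescribes every norm, the inner product along every edge of the lattice, and the sum of the inner products along the main diagonals of every unit square or cube.

**Proposition 4.1** *The set $\Sigma_0$ is a closed convex cone with non-empty interior. Its boundary is covered by the zero sets of finitely many non-zero real polynomials of degree at most $\Delta(n,d)$.*

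**Proof**

Let $o(\mu)$ count the odd entries of $\mu$. For a symmetric matrix $X$ indexed by $B$, put
$$\Lambda_t(X)_\mu=\sum_{\beta+\beta'=\mu}t^{\|\beta-\beta'\|^2-o(\mu)}X_{\beta\beta'},\qquad\Sigma_t=\{\Lambda_t(X):X\succeq0\}.$$
The exponents are non-negative and vanish exactly for neighbours, so $t=0$ gives (1). We have $\|\beta-\beta'\|^2=2\|\beta\|^2+2\|\beta'\|^2-\|\mu\|^2$. Hence, for $t>0$, $f\in\Sigma_t$ if and only if $D_tf\in\Sigma$, where $(D_tf)_\mu=t^{\|\mu\|^2+o(\mu)}f_\mu$.

Every $\mu$ is a sum of two neighbours in $B$: round the non-integer entries of $\mu/2$ alternately up and down. So $\Lambda_0$ is onto and $\Sigma_0$ has interior points. Each of them is $\Lambda_0(X)$ for some $X\succ0$. By surjectivity, it also lies in $\Sigma_t$ for small $t$.

For small $t\ge0$ and all $X\succeq0$ we have $\sum_\beta\Lambda_t(X)_{2\beta}\ge\frac12\operatorname{tr}X$. By compactness, $\Sigma_0$ is closed, and each point outside it lies outside $\Sigma_t$ for small $t$.

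It follows that each point of $\partial\Sigma_0$ is a limit of points of $\partial\Sigma_{t_j}$ with $t_j\downarrow0$. So, for some $i$, it is a zero of the coefficient of the lowest power of $t$ in $\Phi_i(D_tf)$. □

For two variables we use the completion problem on a cycle [1], whose exponential degree is known [17].

**Proof of the lower bound in Theorem 2.1 for $n=2$**

Put $w=\lfloor d/2\rfloor$ and $k=\lfloor d/8\rfloor$. Take the rows $\{3,\dots,w\}\times\{2j\}$, $0\le j<2k$. Join consecutive rows alternately by the points $(w+1,4j+1)$ and $(2,4j+3)$. Extend the first and last rows to abscissa $1$, and add $\{0\}\times\{1,\dots,4k-3\}$. This gives a cycle $\beta_0,\dots,\beta_r$ in $B$, with $r=\Omega(d^2)$, in which distinct points are neighbours exactly when they are cyclically consecutive.

Set $f_{2\beta_j}=1$, $f_{\beta_{j-1}+\beta_j}=2\theta_j$ for $1\le j\le r$, and $f_{\beta_r+\beta_0}=2\alpha$. Set all other entries to zero. Let $\theta_j=\cos\varphi_j$, with $\varphi_j>0$ and $\sum\varphi_j<\pi$. By the spherical triangle inequality, the least $\alpha$ with $f\in\Sigma_0$ is $\cos\sum\varphi_j$.

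A polynomial relation between this number and $\theta$ extends analytically to all real $\varphi$. It therefore has the roots $\cos\sum\pm\varphi_j$, which generically take $2^{r-1}$ distinct values. Lemma 2.2 and Proposition 4.1 give $\Delta(2,d)\ge2^{r-1}$. □

For $n\ge3$ the cone $\Sigma_0$ contains many more programs. Call the elements of $\{0,\dots,L-1\}^n$ *cells*, two cells being adjacent if they differ by a unit step. Consider finitely many unknown vectors of norm at most $2$, subject to equations
$$\sum c_{uv}\langle u,v\rangle=b. \tag{2}$$
We call the system *local with load $\kappa$* if each vector and each equation has a set of cells, its *carrier*, such that:

- the carrier of a vector is connected, and that of an equation is a simple path, possibly a single cell;
- each term $\langle u,v\rangle$ of an equation is assigned to a cell lying in the carriers of $u$, of $v$ and of that equation;
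- each cell lies in at most $\kappa$ carriers.

**Theorem 4.2** *For $n\ge3$ and every $\kappa$ there is a constant $C_0$ with the following property. Fix the terms and carriers of a local system of load $\kappa$, and let $d\ge C_0L$. There are a polynomial map $f_0$ and a linear map $f_1$ such that, whenever $\sum|c_{uv}|\le\frac14$ in each equation, the system (2) is solvable if and only if $f_0(c)+f_1(b)\in\Sigma_0$.*

**Proof**

*Step 1: equations with three terms.* A vector has norm at most $2$ exactly when it is a sum of two unit vectors. Make this substitution, keeping the carriers, and move constant terms to the right. Each equation becomes $\sum_{j=1}^rc_j\langle u_j,v_j\rangle=b'$, where $u_j,v_j$ are distinct unknown unit vectors and $\sum|c_j|\le1$.

Order the terms along the carrier. Introduce unit vectors $y_j,z_j$, and replace the equation by
$$\langle y_0,z_0\rangle=0,\qquad\langle y_j,z_j\rangle-\langle y_{j-1},z_{j-1}\rangle-c_j\langle u_j,v_j\rangle=0,\qquad\langle y_r,z_r\rangle=b'.$$
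Each new equation lives in one cell. The carrier of $y_j$ and $z_j$ is the part of the path between their two equations. The number of vectors and equations in a cell is bounded in terms of $\kappa$.

All partial sums lie in $[-1,1]$, so solvability is unchanged. Moreover, each pair $y_j,z_j$ can be placed in its own plane, orthogonal to all other vectors. Every equation now has the form
$$\sum_{l\le3}\gamma_l\langle u_l,v_l\rangle=b'', \tag{3}$$
with at most three pairs. If a solution exists, there is one in which different pairs of the same equation are orthogonal.

*Step 2: a drawing.* Draw each cell as a box in $\mathbf R^n$. Inside it, draw disjoint axis-parallel three-dimensional cubes, one for each of its equations. Assign the pairs $u_l,v_l$ to distinct pairs of opposite corners of the cube. On a facet between two cells, give each vector whose carrier contains both cells its own point, taken from a fixed finite list.

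Within each cell, join the corners and facet points belonging to one vector by a tree of axis-parallel segments. Since $n\ge3$, these trees can be chosen disjoint, meeting the cubes and the facets only at the prescribed points. The trees of one vector form a connected set, its *wire*.

Only finitely many patterns of cells occur, and each can be drawn with rational vertices. After scaling by a constant depending on $n$ and $\kappa$, all vertices lie in $(3\mathbf Z)^n$. For $d\ge C_0L$, the lattice points of the drawing lie in $B$.

*Step 3: the coefficients.* A label $(v,\lambda)$ at a lattice point $\beta$ will mean $g_\beta=\lambda v$. Label the points on the wire of $v$ by $(v,1)$.

Choose a unit lattice cube in the relative interior of each drawn cube. Its three mid-planes divide the drawn cube into eight octants. If the outer corner of an octant is assigned to $v$, label the points of that octant by $(v,1)$. The one exception is the inner corner of the octant of $u_l$, which gets $(u_l,\gamma_l/2)$. All remaining points of $B$ stay unlabelled.

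Define $f_\mu$ as the sum of $\lambda\lambda'$ over ordered pairs of neighbours with sum $\mu$ and labels $(v,\lambda)$, $(v,\lambda')$ for the same $v$. If $\mu/2$ is the centre of an inner cube, add the corresponding $b''$. Then $f$ has the form $f_0(c)+f_1(b)$.

Suppose the system is solvable, and take a solution with the orthogonality of Step 1. Define $g_\beta$ by the labels, with $g_\beta=0$ at unlabelled points. Disjoint parts of the drawing are at distance at least $3$, and a wire has neighbours in a cube only within its own octant. So two neighbours labelled by different vectors lie in different octants of one cube. Either they belong to different pairs, and are orthogonal, or they are opposite corners of the inner cube. The pairs of opposite inner corners contribute the left side of (3). Hence (1) holds.

Conversely, suppose that vectors $g_\beta$ satisfy (1). Then $g_\beta=0$ at unlabelled points, and $\|g_\beta\|=|\lambda|$ at a point labelled $(v,\lambda)$. Along a lattice edge with labels $(v,1)$ and $(v,\lambda)$, the inner product is $\lambda$. This forces the second vector to be $\lambda$ times the first. By connectedness, there are unit vectors $v$ with $g_\beta=\lambda v$ at all labelled points. The equation (1) at the centre of each inner cube is now (3). □

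## 5 Example

Let $n\ge3$. Take a large integer $s$ and put
$$L=s^4,\qquad R=s^3,\qquad M=L^3=R^4 .$$
Let $H$ be the graph on the integer points $(t,y,z)$ with $0\le t\le3L$ and $0\le y,z<3L$. Its edges join $(t-1,y,z)$ to $(t,y+\epsilon,z+\epsilon')$, for $\epsilon,\epsilon'\in\{0,1\}$. The *terminals* are the vertices with $t\in\{0,3L\}$ and $y,z$ divisible by $s$.

The paths below rise at the first steps in a fixed order of preference. This way of producing digital lines is due to Christ, Pálvölgyi and Stojaković [6].

**Lemma 5.1** *For large $s$, the edges of $H$ can be given positive integer lengths with the following property. There are a set $\mathcal P$ of pairs of terminals, each joined by a unique shortest path, and a set $F$ of $|\mathcal P|$ vertices, such that the incidence matrix of these paths with $F$ has determinant of absolute value at least $L^{M/400}$.*

**Proof**

Split $\{1,\dots,3L\}$ into three consecutive intervals of length $L$. Divide each into $R$ numbered groups of size $s$. Do this in a fixed way in the outer intervals, and uniformly at random in the middle one. Independently, choose $\xi_1,\dots,\xi_R$ independent and uniform in $\{0,\dots,s-1\}$.

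Let $S_i$ consist of $\xi_i$ elements of the $i$th group of the first interval, the whole $i$th middle group, and $s-\xi_i$ elements of the $i$th group of the last interval. Thus $|S_i|=2s$. Put $\rho(t)=i$ for $t\in S_i$, and $\rho(t)=R+1$ if $t$ is in no $S_i$. Define
$$h_k(t)=|(S_1\cup\dots\cup S_k)\cap[1,t]| .$$
Let $\rho',h'_k$ come from an independent copy of this experiment.

Give the edge from $(t-1,y,z)$ to $(t,y+\epsilon,z+\epsilon')$ the length
$$7L(R+1)+\epsilon\rho(t)+\epsilon'\rho'(t).$$
For $a,k,a',k'\in\{0,\dots,R-1\}$, consider the path
$$t\mapsto\big(t,\ sa+h_k(t),\ sa'+h'_{k'}(t)\big),\qquad0\le t\le3L .$$
These $M$ paths join distinct pairs of terminals. Each is the unique shortest path between its ends. Indeed, the constant term in the lengths excludes paths with more than $3L$ edges, and $S_1\cup\dots\cup S_k$ is the unique cheapest set of $2sk$ times at which to rise.

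Let $J$ be the incidence matrix of these paths with the $9M$ vertices having $L<t\le2L$. Each row contains $L$ ones. For $t,t'$ in this range, let $N(t,t')$ count the ordered pairs of functions $sa+h_k$ that agree at both $t$ and $t'$. Define $N'$ in the same way from $h'$. Then
$$\operatorname{tr}\big((JJ^T)^2\big)=\sum_{t,t'}N(t,t')N'(t,t').$$

Put $\tau=|t-t'|$. Pairs with equal $k$ contribute $R^2$ to $N$. If the two values of $k$ differ by $j\ge1$, agreement requires two things.

- The $js$ elements of the intervening middle groups must avoid the $\tau$ steps between $t$ and $t'$. This has probability at most $(1-\tau/L)^{js}\le e^{-j\tau/R}$.
- The two values $h_k(t)$ must be congruent modulo $s$. Given the middle groups, this has probability $1/s$, because of the $\xi_i$.

There are at most $2R$ such pairs of values of $k$, and for each at most $R$ suitable pairs of values of $a$. Since $R/s=\sqrt L$,
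$$\mathbf E\,N(t,t')\le R^2+\frac{2R^2}{s}\sum_{j=1}^{R-1}e^{-j\tau/R}\le R^2\Big(1+\frac{2\sqrt L}{\max(1,\tau)}\Big).$$
By independence,
$$\mathbf E\operatorname{tr}\big((JJ^T)^2\big)\le M\sum_{t,t'}\Big(2+\frac{8L}{\max(1,\tau)^2}\Big)\le40ML^2. \tag{4}$$

Fix an outcome satisfying this bound. The $M$ eigenvalues of $JJ^T/L$ have sum $M$, and their squares have sum at most $40M$. Those that are at least $1/2$ have sum at least $M/2$. By the Cauchy–Schwarz inequality, their number $r$ is at least $M/160$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $J$ sum to at least $(L/2)^r$. There are at most $2^{10M}$ minors. So one has square at least $(L/2)^{M/160}2^{-10M}$, which exceeds $L^{M/200}$ for large $L$. Its rows and columns give $\mathcal P$ and $F$. □

Now take $L^{n-3}$ disjoint copies of $H$, and let $F$ and $\mathcal P$ denote the unions over all copies. Let $\mathcal T\supset\mathcal P$ be the set of unordered pairs of terminals in the same copy, repetitions allowed.

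Let $A$ be the symmetric matrix with independent indeterminates on the diagonal and on the edges, and zeros elsewhere. Put $G=A^{-1}$. Let $\theta'$ list the indeterminates other than $A_{vv}$, $v\in F$, together with the entries $G_{ij}$, $ij\in\mathcal P$. Put $K=\mathbf R(A)$ and $K'=\mathbf R(\theta')$.

**Lemma 5.2** *The entries of $\theta'$ are algebraically independent, and $L^{L^n/400}\le[K:K']<\infty$.*

**Proof**

Use the variables $w_v=1/A_{vv}$ and $a_{uv}=-A_{uv}$. By the Neumann series, $G_{ij}$ is the formal sum, over all walks from $i$ to $j$, of the product of the variables on the vertices and edges of the walk.

Give the variables positive weights that are linearly independent over $\mathbf Q$. Choose the weight of $w_v$ close to zero, and that of $a_{uv}$ close to the length of the edge. The least weight of a monomial defines a valuation $\nu$ on formal power series, and hence on $K$. The group $\nu(K^*)$ is free, with the weights as a basis. For $ij\in\mathcal P$, the value $\nu(G_{ij})$ is the sum of the weights along the shortest path.

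The values of the entries of $\theta'$ therefore generate a subgroup whose index is the absolute determinant of the incidence matrix of $\mathcal P$ with $F$. This index is finite and at least $(L^{M/400})^{L^{n-3}}=L^{L^n/400}$.

In particular, these values are linearly independent, so distinct monomials in $\theta'$ have distinct values. It follows that $\theta'$ is algebraically independent and that $\nu(K'^*)$ is exactly this subgroup. Since $|F|=|\mathcal P|$, the extension $K/K'$ is finite. Elements of $K$ whose values lie in distinct cosets of $\nu(K'^*)$ are linearly independent over $K'$, which proves the bound. □

To realize this extension by an SDP, take a vector $g_v$ for each vertex and a further vector $e_i$ for each terminal. With $\hat g_v=\sum_iG_{vi}e_i$, we have the identity
$$E:=\sum_{u,v}A_{uv}\langle g_u-\hat g_u,g_v-\hat g_v\rangle=\sum_{u,v}A_{uv}\langle g_u,g_v\rangle-2\sum_i\langle g_i,e_i\rangle+\sum_{i,j}G_{ij}\langle e_i,e_j\rangle .$$
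Delete from the right side the terms $A_{vv}\|g_v\|^2$ with $v\in F$ and the terms $G_{ij}\langle e_i,e_j\rangle$ with $ij\notin\mathcal P$. Call the result $E'$. Its coefficients are constants or entries of $\theta'$. Consider the program
$$\begin{array}{ll}\min&E'\\ \text{s.t.}&\|g_v\|^2=b_v\quad(v\in F),\\ &\langle e_i,e_j\rangle=b_{ij}\quad(ij\in\mathcal T\setminus\mathcal P),\\ &\text{all vectors have norm at most }2.\end{array} \tag{5}$$

**Proposition 5.3** *On some connected open set of parameters $\theta=(\theta',b)$, the value $\alpha^*(\theta)$ of (5) is analytic and has degree $[K:K']$ over $\mathbf R(\theta)$.*

**Proof**

By algebraic independence, the square matrix
$$\big(\partial G_{ij}/\partial A_{vv}\big)=\big(-G_{iv}G_{vj}\big),\qquad ij\in\mathcal P,\ v\in F, \tag{6}$$
is not identically singular. Choose a positive definite $A$ at which it is invertible. Nearby, $A$ is an analytic function of $\theta'$.

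Let the $e_i$ have a Gram matrix $Y$ that is block diagonal over the copies, and put $g_v=\hat g_v$. The constraints of (5) become
$$b_{ij}=Y_{ij},\qquad b_v=\sum_{i,j}G_{vi}G_{vj}Y_{ij}.$$
By (6), this linear map $Y\mapsto b$ is invertible. Start from $Y=\varepsilon I$ with $\varepsilon>0$ small. For all nearby $\theta$, the corresponding $Y$ is positive definite and all norms are less than $2$. So (5) has a feasible point with $E=0$. Since $E\ge0$ everywhere and $E-E'$ is fixed by the constraints,
$$\alpha^*=-\sum_{v\in F}A_{vv}b_v-\sum_{ij\in\mathcal T\setminus\mathcal P}(2-\delta_{ij})G_{ij}b_{ij}.$$

Thus $\alpha^*\in K(b)$. Implicit differentiation of the minimal polynomial of $\alpha^*$ shows that $\mathbf R(\theta,\alpha^*)$ contains $\partial\alpha^*/\partial b_v=-A_{vv}$ for each $v\in F$. Hence $\mathbf R(\theta,\alpha^*)=K(b)$, which has degree $[K:K']$ over $K'(b)=\mathbf R(\theta)$. □

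**Proof of the lower bound in Theorem 2.1 for $n\ge3$**

We show that the constraints of (5), together with the equation $E'=\alpha$, form a local system with load bounded by an absolute constant.

Give each copy of $H$ its own three-dimensional slice of $\{0,\dots,L-1\}^n$. Within the slice, put the vertex $(t,y,z)$ in the cell
$$\big(\min(\lfloor t/3\rfloor,L-1),\ \lfloor y/3\rfloor,\ \lfloor z/3\rfloor\big).$$
The carrier of $g_v$ consists of the cells of the slice within $\ell_\infty$-distance $1$ of the cell of $v$.

For a terminal $i$, let $y_i,z_i$ be the last two coordinates of its cell, and put $k_i=\lfloor z_i/s^2\rfloor$. In each copy, each value $k\in\{0,\dots,s^2-1\}$ occurs for $18L$ terminals. Choose $j_i\in\{0,\dots,L-1\}$ so that each pair $(j,k)$ occurs for $18$ of them. The carrier of $e_i$ is the set of cells $(X,Y,Z)$ in
$$\{Y=y_i,\ Z=z_i\}\ \cup\ \{X=j_i,\ \lfloor Z/s^2\rfloor=k_i\}\ \cup\ \{Y=j_i,\ Z\equiv k_i\bmod s^2\}\ \cup\ \{X=k_i,\ Y=j_i\}.$$

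The first set is a line through the cell of $i$, and it meets the second, a rectangle. The last two form a connected comb. The rectangle of $i$ meets the comb of any terminal $i'$ of the same copy at $(j_i,\ j_{i'},\ k_is^2+k_{i'})$. Hence each carrier is connected, and any two in the same slice meet. A cell lies in at most $18$ sets of each of the four kinds.

Assign $\langle g_u,g_v\rangle$ to the cell of $u$, the term $\langle g_i,e_i\rangle$ to the cell of $i$, and $\langle e_i,e_{i'}\rangle$ to the meeting point just described. Each cell receives boundedly many terms. Each equality constraint of (5) has a single term, whose cell is its carrier. The carrier of $E'=\alpha$ is a Hamiltonian path through all cells. The system is therefore local, with bounded load.

Restrict $\theta$ to a small ball in the set of Proposition 5.3. Multiply all equations by a constant small enough for Theorem 4.2 to apply. For $d\ge C_0L$, that theorem gives a polynomial map $f(\theta)$ and a vector $g$ with
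$$\alpha^*(\theta)=\min\{\alpha: f(\theta)+\alpha g\in\Sigma_0\}.$$
Lemmas 2.2 and 5.2 and Propositions 4.1 and 5.3 now yield
$$\Delta(n,d)\ge[K:K']\ge L^{L^n/400}.$$
Take the largest fourth power $L\le d/C_0$. For large $d$ it is at least $d/(2C_0)$, and the theorem follows. □

## 6 Conclusions

For every fixed $n\ge3$, the worst-case algebraic degree of the semi-definite bound is $d^{\Theta(d^n)}$, whichever non-zero, non-negative denominator is chosen. The structure of the Gram matrix equations thus improves the estimate from quantifier elimination by at most a constant factor in the exponent. On the instances of Theorem 3.2, the minimal polynomial of the bound has super-exponential degree, although that of the infimum has degree $O(d^n)$.

These results concern exact values and do not affect numerical approximation. They are asymptotic in $d$, and the constants have not been optimized.

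For $n=2$ we have not decided whether the factor $\log d$ belongs in the exponent. The third dimension enters the proof twice. It lets the wires of Theorem 4.2 avoid one another, and it supplies the square that makes the sum over $\tau$ in (4) converge.

## References

[1] W. Barrett, C. R. Johnson, P. Tarazaga, The real positive definite completion problem for a simple cycle, Linear Algebra Appl. 192 (1993), pp. 3–31.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[3] G. Blekherman, J. Hauenstein, J. C. Ottem, K. Ranestad, B. Sturmfels, Algebraic boundaries of Hilbert's SOS cones, Compos. Math. 148 (2012), pp. 1717–1735.

[4] G. Blekherman, R. Sinn, Extreme rays of Hankel spectrahedra for ternary forms, J. Symbolic Comput. 79 (2017), pp. 23–42.

[5] G. Blekherman, R. Sinn, M. Velasco, Do sums of squares dream of free resolutions?, SIAM J. Appl. Algebra Geom. 1 (2017), pp. 175–199.

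[6] T. Christ, D. Pálvölgyi, M. Stojaković, Consistent digital line segments, Discrete Comput. Geom. 47 (2012), pp. 691–710.

[7] H. Fawzi, M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 126–139.

[8] A. Ferguson, G. Ottaviani, M. Safey El Din, E. Teixeira Turatti, On the degree of varieties of sum of squares, arXiv:2206.07473.

[9] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, Discriminants, Resultants, and Multidimensional Determinants, Birkhäuser, 1994.

[10] D. Jibetean, Global optimization of rational multivariate functions, CWI Report, Amsterdam.

[11] D. Jibetean, E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, Math. Program. 106 (2006), pp. 93–109.

[12] J. Nie, Discriminants and nonnegative polynomials, J. Symbolic Comput. 47 (2012), pp. 167–191.

[13] J. Nie, J. Demmel, M. Gu, Global minimization of rational functions and the nearest GCDs, J. Global Optim. 40 (2008), pp. 697–718.

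[14] J. Nie, K. Ranestad, B. Sturmfels, The algebraic degree of semidefinite programming, Math. Program. 122 (2010), pp. 379–405.

[15] J.-P. Serre, Topics in Galois Theory, 2nd ed., A K Peters, 2008.

[16] R. Sinn, Algebraic boundaries of convex semi-algebraic sets, Res. Math. Sci. 2 (2015), Article 3.

[17] B. Sturmfels, C. Uhler, Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry, Ann. Inst. Statist. Math. 62 (2010), pp. 603–638.
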